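\documentclass[a4paper,11pt]{amsproc}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title[Only Contamination Survives]{Only Contamination Survives: A Dichotomy for Risk-Averse Multi-Population Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mean-field games, ambiguity sets, monotonicity, fictitious play, PPAD}

\begin{document}

\begin{abstract}
In a risk-averse multi-population mean-field game, each population guards against the worst flows in an ambiguity set around the flows of the others. In monotone games, fictitious play is known to converge when this set is a single point or contains every feasible flow. We determine what happens in between, for all continuous convex ambiguity sets and penalties. Suppose the ambiguity is a \emph{contamination}: a fixed fraction of each population may follow an arbitrary policy. Then, for affine couplings and at every level of robustness, fictitious play converges at rate $1/s$, strongly monotone games have a unique equilibrium, and affine games are solvable exactly in polynomial time. If the feasible flows span at least two dimensions, \emph{every other} ambiguity model loses all three properties: fictitious play can cycle, equilibria need not be unique, and constant-accuracy equilibria are PPAD-hard to compute. For total-variation balls of any radius $\eps\in(0,1)$, cycling and hardness occur with two populations. With many populations, the best exploitability attainable in polynomial time has order exactly $\min\{\eps,1-\eps\}$, unless PPAD is tractable.
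\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean-field games replace the interactions of many agents by the interaction of one agent with a distribution~\cite{HMC,LL}. This does not by itself make equilibria easy to find~\cite{YGH}. Many guarantees rest on the monotonicity condition of Lasry and Lions, which yields uniqueness, convergent learning and efficient algorithms~\cite{LL,Perrin,ABS}, and which extends to multi-population mean-field games (MP-MFGs)~\cite{Perolat}.

Jeloka, Ganguly and Tsiotras~\cite{JGT} recently introduced risk-averse MP-MFGs. There, a population optimizes against all dynamically feasible flows within total-variation distance $\eps$ of the other populations' flows. The radius $\eps=0$ gives the nominal game. At $\eps=1$ the actual behavior of the others is ignored, and \cite{JGT} proves that fictitious play converges. For $0<\eps<1$, their convergence guarantee needs a large entropy term, which changes the game, and they leave scalable computation open. We ask which kinds of ambiguity are compatible with the theory of monotone games. The answer is a single one-parameter family.

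\head{A motivating example.} Two fleets share a road network. A small mass $z$ of the second fleet takes a bypass, which benefits all drivers of the first fleet equally. Nobody in the second fleet uses a certain bridge. A pessimistic driver of the first fleet imagines an adversary who may redirect a mass $\eps$. This adversary spends $z$ on emptying the bypass and the remaining $\eps-z$ on crowding the bridge. The driver's willingness to use the bridge therefore depends on $z$, although her nominal incentives do not. Monotonicity restricts only nominal incentives, so it does not control this influence. We show that every ambiguity model except contamination contains such a channel, and that these channels can be wired into arbitrary circuits.

\head{Contributions.} We prove the following.
\begin{enumerate}[label=(Cont-\alph*),leftmargin=*]
\item We classify all ambiguity models. For affine couplings, contamination preserves convergence of fictitious play, uniqueness and polynomial-time solvability (Theorem~\ref{thm:pos}). Every other model destroys each of the three (Theorem~\ref{thm:neg}). This is the main result.
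\item For nonlinear couplings, only the two endpoints survive: no ambiguity and total ambiguity (Corollary~\ref{cor:nonlinear}).
\item For the model of~\cite{JGT} and every $\eps\in(0,1)$, we give explicit two-population counterexamples and locate the threshold of tractable accuracy up to an absolute constant (Theorem~\ref{thm:tv}).
\end{enumerate}
The main text contains the statements. The proofs are in Appendices~\ref{app:pos}--\ref{app:tv}, after a roadmap in Appendix~\ref{app:map}.

\head{Related Work.} Equilibria with optimal-transport balls around the opponents' strategies were introduced in~\cite{Lanzetti}, where their computation is placed in PPAD. Penalized versions are studied in~\cite{MPS,ZM,VLM,Horwitz}. These works give sufficient conditions under which enough regularization or robustness makes a game tractable. We ask instead when ambiguity preserves a structure that the game already has, and obtain a necessary and sufficient condition. Uncertainty about rewards can make zero-sum games PPAD-hard~\cite{MAX}; here the rewards are known.

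Contamination goes back to Huber~\cite{Huber}, and contaminated beliefs have been used in games before~\cite{DW,EK,Ganzfried}. To our knowledge, it has not been characterized by any of the properties above. Theorem~\ref{thm:pos} adapts known tools: the Lyapunov argument of~\cite{HS,Perrin,JGT} and the minimization of exploitability in~\cite{CCDP}. Our lower bounds use \textsc{Pure-Circuit}~\cite{DFHM} and the density argument of Cybenko and Hornik~\cite{Cybenko,Hornik}. Our cycles are negative-feedback loops, as in~\cite{GP,Jordan}.

\section{Preliminaries: Monotone MP-MFGs}

\head{Notation.} We write $[M]=\{1,\dots,M\}$ and $z_+=\max\{z,0\}$. The Euclidean norm is $|\cdot|$, and $d_{\rm TV}$ is half the $\ell^1$ distance.

\head{Setting.} The problem data are as follows.
\begin{enumerate}[label=(D-\alph*),leftmargin=*]
\item There are $M$ populations with common dynamics: finite state and action spaces $\mathcal X$ and $\mathcal U$, a horizon $T$, an initial distribution, and transition kernels that do not depend on the population distributions.
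\item The set $P\subset\R^d$, $d=(T+1)|\mathcal X|$, consists of the state flows $(\xi_0,\dots,\xi_T)$ generated by Markov policies. It is a linear image of the polytope of occupation measures~\cite{JGT}. A policy can be recovered from its flow by linear programming, so we work with flows.
\item At a profile $\mu=(\mu^1,\dots,\mu^M)\in P^M$, an agent of population $j$ whose own flow is $\xi\in P$ earns $\ip{r^j(\mu)}{\xi}$, where
\[
r^j(\mu)=b^j(\mu^j)+a^j(\mu^{-j})\in\R^d
\]
and $b^j,a^j$ are continuously differentiable.
\end{enumerate}
The game is \emph{affinely coupled} if $a^j(\mu^{-j})=\sum_{k\ne j}A^{jk}\mu^k$ for some matrices $A^{jk}$; compare~\cite[Assumption~3]{JGT}. It is \emph{affine} if, in addition, every $b^j$ is affine. Rewards are \emph{local} if the reward at time $t$ depends only on the distributions at time $t$, as in~\cite{JGT}.

\begin{definition}[Monotonicity]
A game is \emph{monotone} if, for some $c\ge0$,
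\begin{equation}\label{eq:mono}
\sum_{j}\ip{r^j(\mu)-r^j(\mu')}{\mu^j-\mu'^j}\le -c\,|\mu-\mu'|^2\qquad\text{for all }\mu,\mu'\in P^M.
\end{equation}
It is \emph{strongly monotone} if one can take $c>0$.
\end{definition}

\section{Ambiguity Models}

We use the variational form of ambiguity aversion~\cite{MMR}, which covers both sets and penalties.

\begin{definition}[Ambiguity model]
An \emph{ambiguity model} is a function $D:P\times P\to[0,\infty]$ such that $D(\mu,\mu)=0$, each $D(\cdot,\mu)$ is convex and lower semicontinuous, and
\[
U(g,\mu):=\min_{\nu\in P}\bigl[\ip g\nu+D(\nu,\mu)\bigr]
\]
is continuous on $\R^d\times P$. A continuous family of closed convex sets $W(\mu)\subset P$ with $\mu\in W(\mu)$ is identified with the model that equals $0$ for $\nu\in W(\mu)$ and $\infty$ otherwise.
\end{definition}

The model of~\cite{JGT}, whose continuity is proved there, is
\begin{equation}\label{eq:tv}
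W(\mu)=\{\nu\in P:\ d_{\rm TV}(\nu_t,\mu_t)\le\eps\text{ for all }t\}.
\end{equation}

\begin{definition}[Contamination]
The \emph{contamination} of level $\eps\in[0,1]$ is the model $W(\mu)=(1-\eps)\mu+\eps P$.
\end{definition}

These are the flows that arise when a randomly chosen fraction $\eps$ of the agents follows an arbitrary policy. They are dynamically feasible and belong to~\eqref{eq:tv}. The two models agree at $\eps=0$ and $\eps=1$, but they differ in between.

\begin{proposition}[Balls are not contaminations]\label{prop:balls}
For any norm and any radius $0<\eps<\operatorname{diam}P$, the model $W(\mu)=\{\nu\in P:\|\nu-\mu\|\le\eps\}$ is not a contamination.
\end{proposition}

This covers total variation, the Wasserstein-1 distance and kernel distances. On a simplex, Kullback--Leibler balls and the usual conditional value-at-risk sets are not contaminations either. They are singletons at the vertices but not in the interior, whereas contamination sets are translates of one another. Any penalty that takes a finite positive value, such as the entropic one, is also excluded.

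\begin{definition}[Payoff, exploitability and equilibrium]
The risk-averse payoff of population $j$ is
\[
\Phi_j(\xi;\mu):=\ip{b^j(\mu^j)}\xi+\min_{\nu^{-j}\in P^{M-1}}\Bigl[\ip{a^j(\nu^{-j})}\xi+\sum_{k\ne j}D(\nu^k,\mu^k)\Bigr].
\]
Its exploitability is $\phi^j(\mu):=\max_{\xi\in P}\Phi_j(\xi;\mu)-\Phi_j(\mu^j;\mu)$, and $\phi:=\sum_j\phi^j$. A profile is a \emph{$\delta$-equilibrium} if $\max_j\phi^j\le\delta$, and an \emph{equilibrium} if $\phi=0$.
\end{definition}

As in~\cite{JGT}, a trajectory of continuous-time \emph{fictitious play} (FP) is a locally absolutely continuous curve in $P^M$ satisfying, for almost every $s\ge1$,
\[
\frac{d}{ds}\mu(s)=\frac{\xi(s)-\mu(s)}s,\qquad \xi^j(s)\in\operatorname*{argmax}_{\xi\in P}\Phi_j(\xi;\mu(s)).
\]
In all games below, $\Phi_j$ is continuous and concave in $\xi$. Hence equilibria exist by Kakutani's theorem, and an FP trajectory starts from every profile~\cite{AC}.

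\section{The Dichotomy}

\begin{theorem}[Contamination preserves the monotone theory]\label{thm:pos}
Let $D$ be a contamination of any level $\eps\in[0,1]$, and consider a monotone, affinely coupled game.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every FP trajectory satisfies $\phi(\mu(s))\le\phi(\mu(1))/s$.
\item If the game is strongly monotone, its equilibrium is unique.
\item If the game is affine and all data are rational, an exact equilibrium can be computed in time polynomial in the size of the dynamics, the rewards and $\eps$.
\end{enumerate}
For $\eps\in\{0,1\}$, parts \textup{(a)} and \textup{(b)} hold without affine coupling.
\end{theorem}

\begin{theorem}[No other model does]\label{thm:neg}
Fix any dynamics with $\dim P\ge2$ and any ambiguity model that is not a contamination.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are a strongly monotone, affinely coupled game and a nonempty open subset of $P^M$ from which every FP trajectory satisfies $\inf_s\phi(\mu(s))>0$.
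\item There is a strongly monotone affine game with two populations and at least two equilibria.
\item If the dynamics are rational, there is a constant $\delta>0$ such that finding a $\delta$-equilibrium of a given strongly monotone affine game is PPAD-hard.
\end{enumerate}
\end{theorem}

In part (c), the dynamics and the model are fixed, and the input consists of $M$ and the rewards. The model need not be smooth or computable. Thus convergence of FP and uniqueness each characterize contamination. So does tractability, unless PPAD is solvable in polynomial time.

\begin{corollary}[Nonlinear couplings]\label{cor:nonlinear}
Let $\dim P\ge2$. The exploitability tends to zero along all FP trajectories of all monotone games if and only if $W(\mu)\equiv\{\mu\}$ or $W(\mu)\equiv P$. These two models are also the only ones under which every strongly monotone game has a unique equilibrium.
\end{corollary}

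\begin{remark}[Local rewards]\label{rem:local}
For general dynamics, the rewards in Theorem~\ref{thm:neg} and Corollary~\ref{cor:nonlinear} may depend on whole flows. Suppose that a feasible flow is determined by its last distribution, as happens when $T=1$ or when the state records its history. Then $\xi=L\xi_T$ on $P$ for some matrix $L$, and the terminal reward $L^\top r^j(L\mu_T^1,\dots,L\mu_T^M)$ gives the same payoffs. For such dynamics the classification holds within the class of local rewards.
\end{remark}

\section{Total-Variation Ambiguity}

For the model~\eqref{eq:tv} we can be explicit. Call the coupling \emph{$L$-Lipschitz} if, for all $j$ and $\nu,\nu'\in P^{M-1}$,
\[
\sum_t\max_{x\in\mathcal X}\bigl|a^j(\nu)_{t,x}-a^j(\nu')_{t,x}\bigr|\le L\max_{k,t}d_{\rm TV}(\nu^k_t,\nu'^k_t).
\]

\begin{theorem}[Every intermediate radius]\label{thm:tv}
Consider~\eqref{eq:tv} with $\eps\in(0,1)$, and put $m=\min\{\eps,1-\eps\}$. In \textup{(b)--(d)}, let $\eps$ be rational.
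\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a monotone affine game with $M=2$ and $T=1$ in which $\inf_s\phi(\mu(s))>0$ for all FP trajectories from a nonempty open set.
\item For monotone affine games with $M=2$ and $T=1$, finding an equilibrium to accuracy inverse polynomial in $|\mathcal X|$ is PPAD-hard.
\item For monotone affine games with $L$-Lipschitz coupling, an $Lm$-equilibrium can be computed in polynomial time.
\item For monotone affine games with $T=1$, five states, three actions and $5$-Lipschitz coupling, finding a $10^{-4}m$-equilibrium is PPAD-hard.
\end{enumerate}
The games in \textup{(a)}, \textup{(b)} and \textup{(d)} have local rewards.
\end{theorem}

Part (a) shows that~\cite[Theorem~5]{JGT} extends to no radius in $(0,1)$, even under the joint condition~\eqref{eq:mono}. The algorithm in (c) rounds $\eps$ to $0$ or $1$. By (d), no polynomial-time algorithm improves on this guarantee by more than a constant factor, unless PPAD is tractable.

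\begin{remark}[Entropy regularization]
An entropy term of weight $\beta$ changes each $\phi^j$ by at most $\beta T\log|\mathcal U|$. Hence (d) also holds for the regularized game, at half the accuracy, whenever $\beta\le10^{-5}m$.
\end{remark}

\section{Conclusion}

The shape of the ambiguity set decides whether monotone mean-field games remain solvable. Contamination joins the nominal game to the worst-case game, and for affine couplings it keeps convergence of fictitious play, uniqueness and efficient computation. Every other model loses all three. We have assumed a common ambiguity model and distribution-independent transitions. The classification for local rewards under dynamics not covered by Remark~\ref{rem:local} remains open.

\appendix

\section{Technical summary and a roadmap}\label{app:map}

\begin{enumerate}[label=(Res-\alph*),leftmargin=*]
\item Under contamination, the payoff splits into a monotone part and a concave function of the agent's own flow. This gives Theorem~\ref{thm:pos} (Appendix~\ref{app:pos}).
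\item Every other model has a \emph{blind direction}: a statistic whose true value is constant along a segment of flows while its worst-case valuation changes. Couplings through this statistic can be arranged freely without violating~\eqref{eq:mono} (Appendix~\ref{app:blind}).
\item Two such couplings give multiple equilibria, a recurrent neural network of them gives hardness, and a long odd ring gives cycling (Appendices~\ref{app:neg} and~\ref{app:cor}). Theorem~\ref{thm:tv} uses explicit channels instead (Appendix~\ref{app:tv}).
\end{enumerate}
When analyzing FP we use the time $t=\log s$, so that $\dot\mu=\xi-\mu$.

\head{The source of hardness.} An instance of \textsc{Pure-Circuit} consists of nodes and gates, where the nodes of each gate are distinct. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules. A NOT gate negates a Boolean input. A NOR gate outputs $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs; at least one output is Boolean, and both equal the input if the input is Boolean.

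Write $k\to i$ if $k$ is an input of the gate with output $i$. Finding a solution is PPAD-hard even if each node is an output of exactly one gate and an input of exactly one gate, and this graph is bipartite~\cite[Corollary~2.3]{DFHM}. All in-degrees and out-degrees are then at most two.

Set $(\sigma_i,\tau_i)=(-1,\frac12)$ for outputs of NOT and NOR gates. Set $(\sigma_i,\tau_i)=(1,\frac13)$ and $(1,\frac23)$ for the two outputs of a PURIFY gate.

\begin{lemma}[Rounding]\label{lem:round}
Let $x_i\in[-0.1,1.1]$ and $X_i=\sum_{k\to i}x_k$. Suppose that, for all $i$,
\begin{equation}\label{eq:gate}
\sigma_i(X_i-\tau_i)\ge\tfrac16\ \Rightarrow\ x_i\ge0.9,\qquad
\sigma_i(X_i-\tau_i)\le-\tfrac16\ \Rightarrow\ x_i\le0.1.
\end{equation}
Reading $x_i\le0.1$ as $0$, $x_i\ge0.9$ as $1$, and all other values as $\bot$ gives a solution.
\end{lemma}

\begin{proof}
For NOT and NOR, $X_i\le0.2$ if all inputs are $0$, and $X_i\ge0.8$ if some input is $1$. For PURIFY, a Boolean input lies on the same side of both thresholds, at distance more than $\frac16$. Moreover, an input value at least $\frac12$ makes the first output $1$, and a value at most $\frac12$ makes the second output $0$.
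\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

\head{Step 1: Splitting the payoff.} For affine couplings,
\begin{equation}\label{eq:split}
\Phi_j(\xi;\mu)=\ip{F^j(\mu)}\xi+\psi_j(\xi),
\end{equation}
where $F^j(\mu)=(1-\eps)r^j(\mu)+\eps b^j(\mu^j)$ and $\psi_j(\xi)=\eps\min_{\nu\in P^{M-1}}\ip{a^j(\nu)}\xi$. For $\eps\in\{0,1\}$, this formula holds for every coupling.

Varying one population at a time in~\eqref{eq:mono} shows that $(b^j)_j$ satisfies~\eqref{eq:mono} with the same $c$. Hence so does $F=(F^j)_j$. The function $\psi(\xi)=\sum_j\psi_j(\xi^j)$ is concave and Lipschitz, and
\[
\phi(\mu)=G(\mu)-\ip{F(\mu)}\mu-\psi(\mu),\qquad G(\mu):=\max_{\xi\in P^M}\bigl[\ip{F(\mu)}\xi+\psi(\xi)\bigr].
\]

\head{Step 2: Fictitious play.} The functions $\mu$, $G\circ\mu$ and $\psi\circ\mu$ are Lipschitz in $t$. Take a time at which they are differentiable and $\dot\mu=\xi-\mu$ for a best response $\xi$. With $\xi$ held fixed, $G(\mu)-\ip{F(\mu)}\xi-\psi(\xi)$ is nonnegative and vanishes at this time. Therefore $\frac d{dt}G(\mu)=\ip{F'(\mu)\dot\mu}\xi$. Concavity gives $\frac d{dt}\psi(\mu)\ge\psi(\xi)-\psi(\mu)$. Thus
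\[
\dot\phi\le\ip{F'(\mu)\dot\mu}{\dot\mu}-\bigl[\ip{F(\mu)}{\xi-\mu}+\psi(\xi)-\psi(\mu)\bigr]\le-\phi,
\]
which proves (a).

\head{Step 3: Uniqueness.} Let $\mu$ and $\mu'$ be equilibria. Test the optimality of each against the other and add. The $\psi$ terms cancel, leaving $\ip{F(\mu)-F(\mu')}{\mu-\mu'}\ge0$. If $c>0$, this forces $\mu=\mu'$.

\head{Step 4: Computation.} Describe $P$ by occupation measures. By linear programming duality, the hypograph of $\psi$ is a projection of an explicit polyhedron of polynomial size. So $G(\mu)$ is the value of a feasible, bounded linear program whose objective depends affinely on $\mu$. Dualizing again describes the epigraph of $G$ in the same way.

The remaining term $-\ip{F(\mu)}\mu$ is quadratic, and it is convex on the affine hull of $P^M$ by monotonicity. This hull can be computed by linear programming. In its coordinates, minimizing $\phi$ is a convex quadratic program of polynomial size, which can be solved exactly in polynomial time~\cite{KTK}. The minimum is zero because an equilibrium exists. \qed

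\section{Blind directions}\label{app:blind}

Call a function $U$ on $\R^d\times P$ \emph{separable} if $U(g,\mu)=\lambda\ip g\mu+\psi(g)+\chi(\mu)$ for some constant $\lambda$ and functions $\psi,\chi$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\dim P\ge2$ and let $U$ be continuous.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $U$ is not separable, there are $p,q$ in the relative interior of $P$ and $g,\omega\in\R^d$ such that
\begin{equation}\label{eq:blind}
\ip\omega{q-p}=0,\qquad U(g+\omega,q)-U(g,q)>U(g+\omega,p)-U(g,p).
\end{equation}
They can be chosen rational if $P$ is rational.
\item If $U$ is separable and comes from an ambiguity model, that model is a contamination.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that~\eqref{eq:blind} has no solution with $p,q\in P$, and put $U_0(g,\mu)=U(g,\mu)-U(0,\mu)$. Since $p$ and $q$ may be exchanged, $U_0(g,q)-U_0(g,p)$ is unchanged when $g$ moves orthogonally to $q-p$. So, for $p\ne q$,
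\[
U_0(g,q)-U_0(g,p)=h_{pq}(\ip g{q-p})
\]
with $h_{pq}$ continuous and $h_{pq}(0)=0$.

Let $p,q,o$ be affinely independent. Then $\ip g{q-p}$ and $\ip g{o-q}$ can be prescribed independently, so $h_{po}(y+z)=h_{pq}(y)+h_{qo}(z)$ for all $y,z\in\R$. Setting $y=0$ or $z=0$ shows that the three functions coincide. They are therefore additive and continuous, hence linear, with a common slope.

Any two segments $[p,q]$ and $[p',q']$ have the same slope. Indeed, choose $o\in P$ off all lines through two of these points, and pass through $[q,o]$ and $[q',o]$. Calling the slope $\lambda$, we get $U_0(g,\mu)=U_0(g,p)+\lambda\ip g{\mu-p}$, so $U$ is separable.

Finally, the strict inequality in~\eqref{eq:blind} survives a small perturbation of $p,q,g,\omega$ followed by projection of $\omega$ onto $(q-p)^\perp$. This gives interior and rational solutions.

(b) Since $U(0,\mu)=0$, we may take $\chi=0$. Let $\underline g=\min_{\nu\in P}\ip g\nu$. The conditions $D\ge0$ and $D(\mu,\mu)=0$ give
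\[
\underline g\le\lambda\ip g\mu+\psi(g)\le\ip g\mu .
\]
Choosing $\mu$ with $\ip g\mu=\underline g$ yields $\psi(g)=(1-\lambda)\underline g$. Choosing $g,\mu$ with $\ip g\mu>\underline g$ then yields $\lambda\in[0,1]$. So $U$ is the value function of the contamination of level $1-\lambda$. By convex biconjugation, $U$ determines $D$.
\end{proof}

In the rest of this appendix and in Appendix~\ref{app:neg}, we use only that $U$ is continuous, concave in $g$ and not separable. Fix a solution of~\eqref{eq:blind} and set
\begin{gather*}
v=q-p,\qquad \theta(\xi)=\ip v{\xi-p}/|v|^2,\qquad \xi^\perp=\xi-p-\theta(\xi)v,\\
H(u,\mu)=U(g+u\omega,\mu).
\end{gather*}
The function $H$ is continuous and concave in $u\in\R$. Hence its superdifferential $\partial H$ in $u$ is locally bounded and upper semicontinuous in $(u,\mu)$. Integrating derivatives over $[0,1]$ and using~\eqref{eq:blind}, we find a common point of differentiability $u_0$ with
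\begin{equation}\label{eq:u0}
H'(u_0,q)>H'(u_0,p).
\end{equation}

\head{Network games.} Take a directed graph on $[M]$ without loops, numbers $u_{jk},w_{jk}$ for each edge $k\to j$, $C^1$ functions $h_j$, and $K>0$. Define
\[
b^j(\xi)=-K\xi^{\perp}-h_j(\theta(\xi))\frac{v}{|v|^2},\qquad
(A^{jk})^\top\xi=g+\bigl(u_{jk}+w_{jk}\theta(\xi)\bigr)\omega\quad(\xi\in P),
\]
with $A^{jk}=0$ on non-edges. Such matrices exist because the coordinates of $\xi\in P$ have constant sum. Up to terms independent of $\xi$,
\begin{equation}\label{eq:net}
\Phi_j(\xi;\mu)=-K\ip{\mu^{j\perp}}{\xi^\perp}-h_j(\theta(\mu^j))\,\theta(\xi)+\sum_{k\to j}H\bigl(u_{jk}+w_{jk}\theta(\xi),\mu^k\bigr).
\end{equation}

\begin{lemma}[Network games are monotone]\label{lem:net}
Suppose that $h_j'\ge\kappa>0$ and that all row and column sums of $(|w_{jk}|)$ are at most $\bar w$. If $K\kappa\ge\bar w^2|\omega|^2$, the game is strongly monotone.
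\end{lemma}

\begin{proof}
Write $\mu^j-\mu'^j=y_jv+\delta_j$ with $\delta_j\perp v$. Since $\omega\perp v$, the left side of~\eqref{eq:mono} is at most
\[
-K|\delta|^2-\kappa|y|^2+\sum_{k\to j}w_{jk}\,y_j\ip\omega{\delta_k}.
\]
By the Cauchy--Schwarz inequality, the last sum is at most $\bar w|\omega||y||\delta|\le\frac12(K|\delta|^2+\kappa|y|^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

By Lemma~\ref{lem:rigid}(b), $U$ is not separable. In each construction, $K$ is chosen last and large enough for Lemma~\ref{lem:net}.

\subsection{Multiple equilibria}

Let $\gamma_0=H'(u_0,p)$. By~\eqref{eq:u0} and upper semicontinuity, there are $w>0$ and $\gamma_1\in\partial H(u_0+w,q)$ with $\gamma_1>\gamma_0$. Take two populations joined by both edges, with $u_{jk}=u_0$, $w_{jk}=w$ and $h_j(\theta)=w(\gamma_0+(\gamma_1-\gamma_0)\theta)$.

At $(p,p)$, the payoff~\eqref{eq:net} is $H(u_0+w\theta(\xi),p)-w\gamma_0\theta(\xi)$, which is maximal at $\xi=p$. At $(q,q)$ it is $H(u_0+w\theta(\xi),q)-w\gamma_1\theta(\xi)$, which is maximal at $\xi=q$. Both profiles are equilibria, proving (b).

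\subsection{Hardness}

We take $p,q,g,\omega$ rational and use populations as neurons.

\head{Step 1: An activation function.} Let $\ell(z)$ be the point of the chord $P\cap(p+\R v)$ nearest to $p+zv$. Put
\[
S(\mu)=H(1,\mu)-H(0,\mu),\qquad \varrho=S\circ\ell,\qquad \varrho_1(z)=\varrho(z+1)-\varrho(z).
\]
The function $\varrho$ is bounded and uniformly continuous. The function $\varrho_1$ has compact support, and $\varrho_1(0)>0$ by~\eqref{eq:blind}.

The functions $z\mapsto\varrho_1(kz+c)$ with $k>0$ and $c\in\R$ span a dense subspace of $C_0(\R)$. To see this, let a finite signed measure $\vartheta$ annihilate them. Taking Fourier transforms in $c$ gives $\hat\vartheta(y)\hat\varrho_1(-y/k)=0$ for all $y$ and $k$. Since $\hat\varrho_1$ is a nonzero entire function, $\hat\vartheta$ vanishes away from $0$, so $\vartheta=0$. Density follows from the Hahn--Banach theorem.

For each of the three types $(\sigma_i,\tau_i)$, fix a continuous, compactly supported $G_i:\R\to[0,1]$ with the following property on $[-1,3]$: it equals $1$ where $\sigma_i(X-\tau_i)\ge\frac16$, and $0$ where $\sigma_i(X-\tau_i)\le-\frac16$. By density, there are rationals depending only on the type such that
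\begin{equation}\label{eq:approx}
\sup_{X\in\R}\Bigl|G_i(X)-\sum_{l=1}^L\alpha_{il}\,\varrho(k_{il}X+c_{il})\Bigr|\le\frac1{20}.
\end{equation}
Let $\Lambda\ge1$ bound all of $\sum_l|\alpha_{il}|$, $|k_{il}|$ and $|c_{il}|$. Fix a rational $\kappa>0$ with $\kappa\Lambda^2\max_P|\theta|\le1$.

\head{Step 2: The game.} We will choose $\eta\in(0,1)$ small, then an integer $n$ large, then $K$ large, all independently of the circuit. For every node $i$, create populations $(i,l,a)$ with $1\le l\le L$ and $0\le a<n$. Population $j=(i,l,a)$ has $h_j(\theta)=\kappa(\theta-c_{il})$. It receives an edge from every $(i',l',a')$ with $i'\to i$, with parameters
\[
u=a'/n,\qquad w=\kappa\,k_{il}\,\alpha_{i'l'}/n .
\]
The game is affine, and its row and column sums are bounded independently of the circuit. Its coefficients come from a fixed finite set of rationals, so it can be built in polynomial time.

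Fix a rational polynomial $\tilde S$ with $|\tilde S-S|\le\eta$ on $P$. From a profile we read the values
\[
x_i=\sum_l\alpha_{il}\,\tilde S(\mu^{i,l,0}).
\]

\head{Step 3: Exact best responses.} We claim that if all populations of node $i$ and of its inputs have zero exploitability, then
\begin{equation}\label{eq:neuron}
|x_i-G_i(X_i)|<0.1 .
\end{equation}
Let $j=(i,l,a)$. By~\eqref{eq:net}, the condition $\phi^j=0$ is the first-order condition for $\mu^j$ to maximize over $P$ the strictly concave function
\[
\xi\mapsto\sum_{k\to j}H\bigl(u_{jk}+w_{jk}\theta(\xi),\mu^k\bigr)-\tfrac K2|\xi^\perp|^2-\tfrac\kappa2(\theta(\xi)-c_{il})^2 .
\]
This function does not depend on $a$. Applying the same observation at each input $i'$ shows that $\mu^{i',l',a'}=\mu^{i',l',0}$ for all $a'$.

The first-order condition also says that $\mu^j=\ell_K(z)$. Here $\ell_K(z)$ is the minimizer over $P$ of $K|\xi^\perp|^2+\kappa(\theta(\xi)-z)^2$, and
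\[
z=c_{il}+k_{il}\sum_{i'\to i}\sum_{l'}\alpha_{i'l'}\,\frac1n\sum_{a'=0}^{n-1}\gamma_{i'l'a'},
\]
where $\gamma_{i'l'a'}$ is a supergradient of $H_*:=H(\cdot,\mu^{i',l',0})$ at a point within $1/n$ of $a'/n$. By concavity,
\[
H_*\bigl(\tfrac{a'+2}n\bigr)-H_*\bigl(\tfrac{a'+1}n\bigr)\le\frac{\gamma_{i'l'a'}}n\le H_*\bigl(\tfrac{a'-1}n\bigr)-H_*\bigl(\tfrac{a'-2}n\bigr).
\]
Both bounds telescope when summed over $a'$. By uniform continuity of $H$ on $[-2,2]\times P$, the average of the $\gamma_{i'l'a'}$ is within $\eta$ of $S(\mu^{i',l',0})$ once $n$ is large. Hence
\[
|z-(k_{il}X_i+c_{il})|\le4\Lambda^2\eta .
\]
In particular, $z$ lies in a bounded set that does not depend on $n$ or $K$.

As $K\to\infty$, we have $\ell_K\to\ell$ uniformly on bounded sets. Indeed, $K|\ell_K(z)^\perp|^2$ stays bounded, so limit points lie on the chord and minimize $(\theta-z)^2$ there. For large $K$ we therefore have $|\tilde S(\mu^j)-\varrho(z)|\le2\eta$. Together with~\eqref{eq:approx} and the uniform continuity of $\varrho$, this proves~\eqref{eq:neuron} when $\eta$ is small.

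\head{Step 4: A uniform accuracy.} The claim in Step~3 involves only node $i$, its inputs and their inputs. There are finitely many such local configurations. In each, the local profiles violating~\eqref{eq:neuron} form a compact set. On this set, the largest exploitability among the populations of $i$ and its inputs is continuous and positive.

Choose $\delta>0$ below all of these minima. Every $\delta$-equilibrium of every instance then satisfies~\eqref{eq:neuron} at all nodes. It follows that $x_i\in[-0.1,1.1]$, that $X_i\in[-1,3]$, and that~\eqref{eq:gate} holds. Lemma~\ref{lem:round} proves (c).

\subsection{Cycling}

\head{Step 1: A sharp switch.} Let $c_0$ be the mean of the two derivatives in~\eqref{eq:u0}, and let $H'_+$ denote the right derivative in $u$. For $y$ in a small open interval around $0$, put
\[
Z(y)=\inf\{z\in[0,1]:\ H'_+(u_0+y,\,p+zv)>c_0+y\}.
\]
By upper semicontinuity, these sets contain $1$, and $Z\ge z_*$ for some $z_*>0$. The function $Z$ is nondecreasing, so it has a point of continuity $y_1$. Put $u=u_0+y_1$ and $c=c_0+y_1$. Choose $\beta\in(0,1]$ with $p-2\beta v\in P$ and $q+2\beta v\in P$, and set
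\[
V=\frac{\max_P\theta-\min_P\theta}{z_*}\ge1,\qquad \rho=\frac{\beta}{16V}.
\]
Choose $\eta>0$ with $(1-\rho)Z(y_1+2\eta)<Z(y_1-2\eta)$. Then choose $z_1$ in the set defining $Z(y_1+2\eta)$ such that $(1-\rho)z_1<Z(y_1-2\eta)$.

Replace $q$ by $p+z_1v$, and rescale $v$ and $\theta$ accordingly. We still have $\omega\perp v$ and $p-2\beta v,\,q+2\beta v\in P$. The oscillation of $\theta$ on $P$ is at most $V$. On $[u-\eta,u+\eta]$, all supergradients of $H(\cdot,q)$ exceed $c+2\eta$, while those of $H(\cdot,p+zv)$ are at most $c-2\eta$ for $0\le z\le1-\rho$.

For $r\in(0,\rho/2)$, consider the tube of flows $\xi\in P$ with $|\xi^\perp|\le r$ and $-r\le\theta(\xi)\le1+r$. Call a flow in the tube \emph{on} if $\theta\ge1-2r$, and \emph{off} if $\theta\le1-\rho$. By upper semicontinuity and compactness, we can fix $r$ so small that the supergradients on $[u-\eta,u+\eta]$ are at least $c+\eta$ at flows that are on, and at most $c-\eta$ at flows that are off.

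\head{Step 2: The game.} Take an integer $N\ge1/(2\rho)$ and a directed ring $j-1\to j$ of $M=2N+1$ populations. Put $w=\eta/V$, $\Gamma=w\eta/2$ and $\kappa=\Gamma/V$. Give every edge the parameters $(u,-w)$, and let
\[
h_j(\theta)=\kappa\theta-wc+K\bigl((\theta-1)_+^2-(-\theta)_+^2\bigr).
\]
Write $\theta_j=\theta(\mu^j)$; along FP, $|\dot\theta_j|\le V$. Up to a constant, \eqref{eq:net} becomes
\[
\Phi_j(\xi;\mu)=-K\ip{\nabla E(\mu^j)}\xi+\pi_j(\theta(\xi);\mu),
\]
where
\begin{align*}
E(\xi)&=\tfrac12|\xi^\perp|^2+\tfrac13\operatorname{dist}(\theta(\xi),[0,1])^3,\\
\pi_j(z;\mu)&=H(u-wz,\mu^{j-1})+(wc-\kappa\theta_j)z .
\end{align*}
The function $\pi_j$ is concave in $z$ and independent of $K$. On $[-V,V]$, its slopes are at least $\Gamma$ if $j-1$ is off, and at most $-\Gamma$ if $j-1$ is on. A best response $\xi^j$ satisfies
\begin{equation}\label{eq:br}
K\ip{\nabla E(\mu^j)}{\xi^j-\nu}\le\pi_j(\theta(\xi^j);\mu)-\pi_j(\theta(\nu);\mu)\le C\qquad(\nu\in P),
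\end{equation}
with $C>0$ independent of $K$.

\head{Step 3: Confinement.} The segment $[p,q]$ lies in the relative interior of $P$. So there is $d_0>0$ such that $\nu=\mu^j-d_0\nabla E/|\nabla E|$ belongs to $P$ whenever $0<E(\mu^j)\le d_0$. For such $\mu^j$, inequality~\eqref{eq:br} gives
\[
K\tfrac d{dt}E(\mu^j)\le C-d_0K|\nabla E(\mu^j)| .
\]
Let $e_K>0$ be the maximum of $E$ on $\{\xi\in P:|\nabla E(\xi)|\le C/(d_0K)\}$. The formula for $E$ shows that $e_K=O(K^{-3/2})$. For large $K$, the set $\{E\le e_K\}$ is therefore forward invariant and contained in the tube. From now on, all populations start in this set.

\head{Step 4: Tracking.} We claim that, for large $K$ and every interval $[t_0,t_1]$,
\begin{equation}\label{eq:track}
\begin{aligned}
j-1\text{ off throughout}&\ \Rightarrow\ \theta_j(t_1)\ge\min\{1,\ \theta_j(t_0)+\beta(t_1-t_0)\}-r,\\
j-1\text{ on throughout}&\ \Rightarrow\ \theta_j(t_1)\le\max\{0,\ \theta_j(t_0)-\beta(t_1-t_0)\}+r.
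\end{aligned}
\end{equation}
We prove the first line. The second is symmetric, using $p-2\beta v$.

Choose $\tau>0$ such that $(V+\beta)\tau\le r$ and such that $\pi_j(z;\mu(t))$ varies by at most $\Gamma\beta/4$ over any time $\tau$, uniformly in $|z|\le V$. The speed of FP is bounded, so $\tau$ does not depend on $K$. Then take $K$ with $Ke_K/\tau\le\Gamma\beta/2$.

Let $J$ be an interval of length $\tau$ on which $j-1$ is off and $\theta_j\le1$. For $\nu=q+2\beta v$, we have $\ip{\nabla E(\mu^j)}{\mu^j-\nu}\ge0$ on $J$. So~\eqref{eq:br} gives
\[
K\tfrac d{dt}E(\mu^j)\le\pi_j(\theta(\xi^j);\mu)-\pi_j(1+2\beta;\mu).
\]
Fix $t_*\in J$, and let $\bar z$ be the mean of $\theta(\xi^j)$ over $J$. Averaging and applying Jensen's inequality yields
\[
\pi_j(\bar z;\mu(t_*))\ge\pi_j(1+2\beta;\mu(t_*))-\Gamma\beta .
\]
The slopes are at least $\Gamma$, so $\bar z\ge1+\beta$. Since $\dot\theta_j=\theta(\xi^j)-\theta_j$, the value $\theta_j$ gains at least $\beta\tau$ over $J$.

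Now start from the last time in $[t_0,t_1]$ at which $\theta_j\ge1$, or from $t_0$ if there is none. Split the remaining time into intervals of length $\tau$ and a shorter remainder. The remainder costs at most $(V+\beta)\tau\le r$, which proves the claim.

\head{Step 5: A travelling wave.} With indices taken modulo $M$, let $\mathcal Z_j$ be the set of confined profiles such that $\theta_j\le\frac12$ and, for $i=1,\dots,N$,
\[
\theta_{j+2i-1}\ge1-r,\qquad \theta_{j+2i}\le\max\{r,\ 1-2\rho(N-i+1)\}.
\]
This set has nonempty interior in $P^M$. We show that a trajectory in $\mathcal Z_j$ at time $t_0$ belongs to $\mathcal Z_{j+2}$ at some time $t_2\ge t_0+1/(4V)$. Note that $1/(4V)=4\rho/\beta$.

By~\eqref{eq:track}, each of $j+1,\dots,j+2N$ keeps its initial status, on or off, as long as its predecessor does. Let $t_1$ be the first time at which $\theta_j=1-\rho$. Then $t_1\ge t_0+4\rho/\beta$. Until $t_1$, population $j$ is off, so all statuses are kept. In particular $j-1=j+2N$ is off, so $t_1<\infty$ by~\eqref{eq:track}. The same estimate gives $\theta_{j+2}(t_1)\le r$.

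Put $t_2=t_1+4\rho/\beta$. The speed bound gives $\theta_{j+2}\le r+\frac14\le\frac12$ on $[t_1,t_2]$. Thus $j+2$ is off throughout $[t_0,t_2]$, and $j+3,\dots,j+2N$ keep their statuses. By~\eqref{eq:track}, at time $t_2$ those that are on have $\theta\ge1-r$. Those that are off have either fallen by at least $2\rho$ or have $\theta\le r$.

Moreover, $\theta_j\ge1-r$ on $[t_1+\rho/\beta,\,t_2]$. Hence $\theta_{j+1}(t_2)\le1+r-3\rho+r\le1-2\rho$. These are all the conditions defining $\mathcal Z_{j+2}$. By induction, some population is off at every time $t\ge t_0$.

\head{Step 6: Exploitability.} The function $E$ is convex and vanishes at $p$ and $q$, so deviating to $p$ or $q$ does not decrease the first term of $\Phi_j$. Hence $\phi^j\ge\Gamma(1-\theta_j)$ if $j-1$ is off, and $\phi^j\ge\Gamma\theta_j$ if $j-1$ is on.

Suppose that $\phi<\Gamma r$ at some time. Then every population that is off is followed by one that is on, and conversely. Since some population is off and the ring is odd, this is impossible. So $\phi\ge\Gamma r$ at all times, proving (a). \qed

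\section{Proofs of Corollary~\ref{cor:nonlinear} and Proposition~\ref{prop:balls}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
By Theorems~\ref{thm:pos} and~\ref{thm:neg}, only contaminations $W$ of level $\eps\in(0,1)$ remain. In a network game, for each edge $k\to j$, add $\frac12|\mu^k|^2$ to the terminal reward of population $j$ in every state. This does not affect~\eqref{eq:mono}. In~\eqref{eq:net}, it replaces $U$ by
\[
\tilde U(g,\mu)=\min_{\nu\in W(\mu)}\bigl[\ip g\nu+\tfrac12|\nu|^2\bigr],
\]
which is continuous and concave in $g$. Appendix~\ref{app:neg} applies once we show that $\tilde U$ is not separable.

The gradient of $\tilde U$ in $g$ is the projection $\Pi_\mu(-g)$ of $-g$ onto $W(\mu)$. Separability would give $\Pi_q-\Pi_p\equiv\lambda(q-p)$. Take $p$ in the relative interior of $P$, and $q\ne p$ so close to $p$ that $p\in W(q)$. Evaluating at $p$ gives $\lambda=0$, and hence $W(p)=W(q)$. But these are distinct translates of a compact set.
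\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balls}]
Suppose that $W$ is a contamination of level $\eps'$, and let $R(\mu)=\max_{\nu\in P}\|\nu-\mu\|>0$. Computing the largest distance from $\mu$ within $W(\mu)$ in two ways gives $\min\{\eps,R(\mu)\}=\eps'R(\mu)$. At an endpoint of a diameter, this gives $\eps'=\eps/\operatorname{diam}P<1$. It follows that $R\equiv\operatorname{diam}P$, which fails in the relative interior.
\end{proof}

\section{Proof of Theorem~\ref{thm:tv}}\label{app:tv}

Throughout, $\eta=1/100$. Note that $m\le\eps\le1-m$. We specify rewards through an agent's expected payoff, which is affine in her own terminal distribution. Hats denote the flows chosen by her adversary.

\subsection{The upper bound}

Write $\Phi_j^\eps$ for the payoff at radius $\eps$. Then
\[
\Phi_j^0-L\eps\le\Phi_j^\eps\le\Phi_j^0,\qquad \Phi_j^1\le\Phi_j^\eps\le\Phi_j^1+L(1-\eps).
\]
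For the last inequality, let $\nu^k\in P$. The flow $(1-\eps)\mu^k+\eps\nu^k$ belongs to~\eqref{eq:tv} and is within distance $1-\eps$ of $\nu^k$. So an exact equilibrium at the nearer endpoint is an $Lm$-equilibrium. Theorem~\ref{thm:pos}(c) computes one, proving (c).

\subsection{The matching lower bound}

\head{Step 1: The game.} Create one population for each node of a circuit. A mass $1-m$ starts at state $0$ and chooses its next state from $\{0,1,*\}$. A mass $m$ starts at $0'$ and chooses from $\{0',1'\}$. Let $y,e,z$ be the terminal masses at $1,*,1'$, respectively. If population $i$ has masses $(y_i,z_i,e_i)$, one of its agents playing $(y,z,e)$ earns
\[
y(c_i-\eta z_i)+\eta z\bigl(y_i-\tfrac14\bigr)-2e+\sum_{k\to i}\Bigl[2\hat z_k-\bigl(1+\tfrac{\sigma_i}2y\bigr)\hat e_k\Bigr]+\sum_{i\to l}\tfrac{\sigma_l}2\,e\,\hat y_l .
\]
Here $c_i=\frac{\sigma_i}2(d_i\eps-m\tau_i)$, and $d_i$ is the in-degree of $i$. The bilinear terms cancel in pairs in~\eqref{eq:mono}, so the game is monotone. The distance between two terminal distributions is at least $|\Delta z|+|\Delta e|$, and also at least $|\Delta y|$. Since degrees are at most two, the coupling is $5$-Lipschitz.

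\head{Step 2: The adversary.} Suppose first that $e=0$. For an input $k$, lowering $\hat z_k$ costs the agent $2$ per unit of distance. Raising $\hat e_k$ costs her between $\frac12$ and $\frac32$ per unit. Since $z_k\le\eps$, the worst case is, for every $y$,
\[
\hat z_k=0,\qquad \hat e_k=\min\{1-m,\ e_k+\eps-z_k\}.
\]
Define $x_k=(\eps-\hat e_k)/m$. Then $(z_k-e_k)/m\le x_k\le z_k/m$, and
\[
\Phi_i(y,z,0)=yB_i+zC_i+\text{const},
\]
where
\[
B_i=\tfrac m2\sigma_i(X_i-\tau_i)-\eta z_i,\qquad C_i=\eta\bigl(y_i-\tfrac14\bigr).
\]
For general $e$, the last sum in the payoff is at most $e$, so $\Phi_i(y,z,e)\le\Phi_i(y,z,0)-e$. Consequently,
\[
\phi^i\ge e_i+\max_{0\le y\le1-m}(y-y_i)B_i+\max_{0\le z\le m}(z-z_i)C_i,
\]
and all three terms are nonnegative.

\head{Step 3: The gates.} Take a $\delta$-equilibrium with $\delta=10^{-4}m$. Then $e_i\le\delta$, so $x_i\in[-10^{-4},1]$.

If $\sigma_i(X_i-\tau_i)\ge\frac16$, then $B_i\ge m/14$, so $y_i\ge1-m-14\delta/m\ge\frac38$. This gives $C_i\ge1/800$, hence $z_i\ge m-800\delta$ and $x_i\ge0.9$.

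If $\sigma_i(X_i-\tau_i)\le-\frac16$, then $B_i\le-m/14$, so $y_i\le\frac18$. This gives $C_i\le-1/800$, hence $z_i\le800\delta$ and $x_i\le0.1$. Lemma~\ref{lem:round} proves (d).

\subsection{Two populations}

\head{Step 1: The game.} Let the circuit have $n$ nodes and bipartition $V_1,V_2$, and put $\gamma=m/(4n)$. Each of the two populations consists of $2n$ groups of mass $\gamma$ and one group of mass $1-m/2$. Every group chooses between two states of its own. The masses in the second states are denoted by $y_i,z_i\in[0,\gamma]$, for the nodes $i$, and by $e\in[0,1-m/2]$. Total variation is the $\ell^1$ distance in these coordinates.

For population $j$, the coordinates with $i\notin V_j$ appear in no reward, so $y_i,z_i$ always refer to the owner of $i$. An agent of population $j$ playing $(\tilde y,\tilde z,\tilde e)$ earns
\begin{align*}
&\sum_{i\in V_j}\tilde y_i\Bigl[\tfrac{\sigma_i}2\Bigl(\sum_{k\to i}\hat z_k-\gamma\tau_i\Bigr)-\eta z_i\Bigr]
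+\sum_{i\in V_j}\tilde z_i\Bigl[\eta\bigl(y_i-\tfrac\gamma2\bigr)-\sum_{i\to l}\tfrac{\sigma_l}2\hat y_l\Bigr]\\
&\qquad-\tilde e+4\sum_{l\notin V_j}\hat y_l-2\hat e .
\end{align*}
Again the bilinear terms cancel in~\eqref{eq:mono}. The variable $\tilde e$ enters only through $-\tilde e$, so a population's exploitability is at least its own value of $e$.

\head{Step 2: The adversary.} Suppose that the other population has $e\le m/2$. The coefficient of each $\hat y_l$ is at least $3$, that of $\hat e$ is $-2$, and that of each $\hat z_k$ lies in $[-1,1]$. The adversary therefore first sets every $\hat y_l$ to zero, using at most $m/4$ of its budget. It spends the rest on $\hat e$, which is possible because $e+\eps\le1-m/2$. It leaves $\hat z=z$. With $x_i=z_i/\gamma$, we obtain
\[
\Phi_j=\sum_{i\in V_j}(\tilde y_iB_i+\tilde z_iC_i)-\tilde e+\text{const},
\]
where now
\[
B_i=\tfrac\gamma2\sigma_i(X_i-\tau_i)-\eta z_i,\qquad C_i=\eta\bigl(y_i-\tfrac\gamma2\bigr).
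\]

\head{Step 3: Hardness.} Take a $\delta$-equilibrium with $\delta=10^{-4}\gamma^2$. Both populations have $e\le\delta\le m/2$, so Step~2 applies. If $\sigma_i(X_i-\tau_i)\ge\frac16$, then $B_i\ge\gamma/14$, so $y_i\ge3\gamma/4$. This gives $C_i\ge\gamma/400$ and $x_i\ge0.96$. In the same way, $\sigma_i(X_i-\tau_i)\le-\frac16$ gives $x_i\le0.04$. Lemma~\ref{lem:round} proves (b).

\head{Step 4: Cycling.} Apply Steps~1 and~2 to the graph $1\rightleftarrows2$, with $\sigma_1=-1$, $\sigma_2=1$ and $\tau_1=\tau_2=\frac12$. Start both populations with $e\le m/2$, which persists because $\dot e=-e$. Put $(\zeta_1,\dots,\zeta_4)=(y_1,z_1,y_2,z_2)/\gamma$, and extend to all integer indices by $\zeta_{k+4}=1-\zeta_k$. The formulas for $B_i$ and $C_i$ show that, for every $k$ and almost every time,
\begin{equation}\label{eq:follow}
\zeta_k>0.52\ \Rightarrow\ \dot\zeta_{k+1}=1-\zeta_{k+1}.
\end{equation}
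Suppose that, at time $t_k$,
\begin{equation}\label{eq:inv}
1-\zeta_{k-i}\le0.52\cdot0.7^{\,i}\qquad(i=0,1,2,3).
\end{equation}
These conditions define a set with nonempty interior. They imply $1-\zeta_{k+1}=\zeta_{k-3}\ge0.82$.

Let $t_{k+1}$ be the first later time at which $\zeta_{k+1}=0.48$. Before that time, $\zeta_{k-3}>0.52$. Applying~\eqref{eq:follow} three times, we see that $1-\zeta_{k-2}$, $1-\zeta_{k-1}$ and $1-\zeta_k$ all decay by the factor $\exp(t_k-t)$. In particular $\zeta_k$ would eventually exceed $0.52$, so~\eqref{eq:follow} forces $t_{k+1}<\infty$.

We always have $\dot\zeta_{k+1}\le1-\zeta_{k+1}$, and therefore $\exp(t_k-t_{k+1})\le0.52/0.82<0.7$. So~\eqref{eq:inv} holds for $k+1$ at time $t_{k+1}$, and $t_k\to\infty$.

On $[t_k,t_{k+1}]$, we have $\zeta_{k-1}\ge0.6$ and $\zeta_{k+3}\le0.4$. Hence, at every time, some index $l$ satisfies $\zeta_l\ge0.6>\zeta_{l+1}$. The deviation that sets $\zeta_{l+1}$ to $1$ moves a mass of at least $0.4\gamma$ and gains at least $10^{-3}\gamma$ per unit. Thus $\phi\ge4\cdot10^{-4}\gamma^2$ at all times, proving (a). \qed

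\end{document}
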